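\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\Wq}{\mathcal W_2([0,1]^q)}
\newcommand{\tO}{\widetilde O}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\maj}{maj}

\title{Compositional Regression for Random Objects:\\
A Sharp Threshold for the Curse of Dimensionality}
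\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a hierarchical composition model, deep networks estimate a scalar regression function at the rate $n^{-2/(2+\gamma)}$ for any number $p$ of predictors. Here $\gamma$ is the largest ratio of dimension to smoothness among the components. We ask whether this advantage survives when the response is a function or a multivariate distribution whose scalar summaries all follow such a model. The answer changes at $\gamma=2$. For responses in a Hilbert ball whose conditional squared-distance functions are compositional, the best excess-risk exponent valid for all $p$ is $(1-\gamma/2)_+$. For responses in the Wasserstein space over any dimension $q\ge2$ whose bounded summaries are compositional, it is $(2-\gamma)_+/4$. These values are exact whenever the model allows a merely Lipschitz component and a component of at least two variables. For every $\gamma<2$ we obtain polynomial rates without coverage, curvature, or manifold conditions, where the existing anchor-based bound is logarithmic or does not apply. For $\gamma\ge2$ there are models in which every scalar summary can be learned at a dimension-free rate, yet no estimator of the conditional Wasserstein barycenter has worst-case excess risk below $n^{-C/p}$.
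\end{abstract}

\section{Introduction}

A glucose monitor or an accelerometer produces thousands of readings per person. It is natural to keep the whole curve, or the joint distribution of the readings, as the outcome of a regression. Fr\'echet regression \cite{PM} supplies the target, namely the object that minimizes the conditional expected squared distance to the response. When there are many predictors, one hopes to borrow the main statistical advantage of deep networks: for compositional regression functions, their rate exponent does not depend on the number of predictors \cite{BK,SH,KL}.

Several deep methods for metric-space responses are available. Iao, Zhou, and M\"uller \cite{IZM} work with a low-dimensional manifold representation, and Cui et al.\ \cite{Cui} with a single index. Zhou, Iao, and M\"uller \cite{E2M} learn the weights of a Fr\'echet mean. Kim, Chen, and Dubey \cite{DFNN} apply global Fr\'echet regression to learned features, assuming that each conditional squared-distance function lies in a Sobolev ball in all the predictors. For multivariate distributions, Park and Gaynanova \cite{PG} obtain rates within the nonparanormal family.

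Matabuena, Luo, and Madrid Padilla \cite{MLP}, building on \cite{MC}, take a different route. They fix a set $I$ of anchors, fit one scalar network to the squared distance from each anchor, and predict the anchor with the smallest fitted value. They assume that each scalar regression function is compositional, with a representation that may change from anchor to anchor. Their excess-risk bound is $r_n+\sqrt{|I|\phi_n}$ up to logarithms, where $\phi_n=n^{-2/(2+\gamma)}$ is the scalar rate and $r_n$ bounds the covering radius of the anchors. On the full spaces of functions and distributions this bound is weak. An infinite-dimensional Hilbert ball cannot be covered at all, and $n$ anchors cover the distributions on $[0,1]^q$ no better than to radius of order $(\log n)^{-1/q}$. The question behind their work therefore remains open in the spaces that motivate it. If all the scalar tasks escape the curse of dimensionality, does regression for the whole object escape it?

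We answer this question with three results. First, for Hilbert-valued responses and $\gamma<2$, the hypothesis of \cite{MLP} alone gives the rate $n^{-(1-\gamma/2)}$, attained by scalar networks trained in parallel. Second, if all bounded summaries are compositional and $\gamma<2$, then in every bounded metric space the factor $\sqrt{|I|}$ can be replaced by a power of $\log|I|$. For Wasserstein responses and $1\le\gamma<2$ the rate is $n^{-(2-\gamma)/4}$ in every dimension $q$. The main step shows that the separate representations of the summaries force a common feature space, which can be found in a list of controlled size. Third, we prove lower bounds for all estimators. They show that both exponents are optimal for $1\le\gamma<2$ and that the curse of dimensionality returns at $\gamma=2$, already for compositions of bivariate Lipschitz functions.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, and $z^A$ is $z$ clipped to $[-A,A]$. The orthogonal projections onto a subspace $V$ and its complement are $\Pi_V$ and $\Pi_V^\perp$. For a signed measure, $\|\cdot\|_1$ is the total variation norm. Unless stated otherwise, constants $c,C$ may depend on $p$, $q$, the composition class, and the diameter of the response space. They do not depend on $n$, the anchors, or the law of the data. The symbol $\tO$ hides such a constant and a fixed power of $\log n$.

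\subsection{Outline}
Section~\ref{sec:met} defines the estimators, Section~\ref{sec:th} states the results, and Section~\ref{sec:fin} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

\section{Methodology}\label{sec:met}

\subsection{Preliminaries}
Let $(\cY,d)$ be a bounded separable metric space. We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1]^p\times\cY$. The law $P_X$ is arbitrary and unknown. Fix a version $P_x$ of the conditional law of $Y$, and put
\[
M(x,y)=\int d^2(z,y)\,P_x(dz),\qquad
\cE(\widehat m)=\E\Big[M(X,\widehat m(X))-\inf_{y\in\cY}M(X,y)\Big].
\]
The expectation defining the excess risk $\cE$ is over the sample, a fresh $X$, and any randomization in the estimator.

\paragraph{Example 1 (Functional responses).}
Let $\cY=\mathbb B$ be the closed unit ball of an infinite-dimensional separable Hilbert space $\mathbb H$. Then $\cE(\widehat m)=\E\|\widehat m(X)-m(X)\|^2$, where $m(x)=\E[Y\mid X=x]$.

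\paragraph{Example 2 (Distributional responses).}
Let $\cY=\Wq$ be the set of all Borel probability measures on $[0,1]^q$ with the metric $W_2$. The minimizers of $M(x,\cdot)$ are the conditional Wasserstein barycenters. We do not assume that they are unique or have densities.

\subsection{Deep ReLU neural networks}
Let $\cH=\cH(l,\cP,B)$ be the hierarchical composition class with $l$ levels and smoothness bound $B$. The finite set $\cP\subset[1,\infty)\times\mathbb N$ lists the allowed pairs $(t,K)$ of smoothness and number of arguments; see Appendix~\ref{app:class}. Define
\[
\gamma=\max_{(t,K)\in\cP}K/t .
\]
For $J\ge2$, let $\cF_J$ be the class of fully connected ReLU networks of depth $\lceil C\log J\rceil$ and width $\lceil C\sqrt J\rceil$, with $C$ large. We use three known facts.
\begin{enumerate}
\item[(F1)] The sup-norm covering numbers satisfy $\log N(\epsilon,\cH)\le C\epsilon^{-\gamma}$ for all $\epsilon>0$.
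\item[(F2)] Every function in $\cH-\cH$ is within $CJ^{-1/\gamma}$ of $\cF_J$ in sup norm \cite[Theorem~3]{KL}. The pseudodimension of $\cF_J$ is at most $CJ\log^3J$ \cite{BHLM}.
\item[(F3)] Suppose a scalar response is bounded by $A\ge1$ and has regression function $f^*$. By (F2) and \cite[Theorem~11.5]{GKKW}, the least-squares fit over $\cF_J$, clipped at $A$, satisfies
\[
\E\|\widehat f-f^*\|_{L^2(P_X)}^2\le \frac{CA^4J\log^3J\,\log(An)}{n}+2\inf_{f\in\cF_J}\|f-f^*\|_{L^2(P_X)}^2 .
\]
\end{enumerate}
As in \cite{MLP}, least-squares minimizers are assumed to exist and to be selected measurably.

\subsection{Estimators}\label{sec:est}

\paragraph{Gaussian anchors.}
For $\cY=\mathbb B$, set $J=\lceil n^{\gamma/2}\rceil$ and $A=2\sqrt{\log n}$.
\begin{enumerate}
\item Draw independent standard Gaussian vectors $g_1,\dots,g_{n^2}$ in the span of $Y_1,\dots,Y_n$.
\item For each $s$, regress $\langle Y_i,g_s\rangle^A$ on $X_i$ by least squares over $\cF_J$. Clip the fit at $A$ and call it $\widehat f_s$.
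\item Let $\widehat m(x)$ be the projection of $n^{-2}\sum_s\widehat f_s(x)g_s$ onto $\mathbb B$.
\end{enumerate}

\paragraph{Shared features.}
Let $\Delta$ be the probability simplex on a finite set $I$ with $|I|\ge2$. Let $\ell(a,y)\in[0,1]$ be a loss that is convex in $a\in\Delta$ and has a measurable subgradient with $\|\nabla\ell\|_\infty\le1$. We use two such losses.
\begin{itemize}
\item Given anchors $(y_k)_{k\in I}$, take $\ell(a,y)=\sum_ka_kd^2(y_k,y)/\diam(\cY)^2$. The prediction is an anchor drawn from $a$.
\item For $\Wq$, take $I=\{0,1/n,\dots,1\}^q$ and $\ell(a,y)=W_2^2(\mu_a,y)/q$. The prediction is $\mu_a=\sum_{k\in I}a_k\delta_k$.
\end{itemize}
To predict at $x$, put $N=n+1$, $X_N=x$, and $n_0=\lfloor n/3\rfloor$. List $X_1,\dots,X_N$ in uniformly random order as $x_1,\dots,x_N$, so that $X_b=x_{\pi(b)}$ for a permutation $\pi$.
\begin{enumerate}
\item \emph{Candidates.} Draw $\lceil Ne^J\rceil$ independent copies of the random subspace $V\subset\R^N$ of Lemma~\ref{lem:cont}. Its law depends only on $x_1,\dots,x_N$, on $\cH$, and on an accuracy $\delta$. The values of $\delta$ and $J$ are set in Proposition~\ref{prop}.
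\item \emph{Weighted mirror descent.} For each candidate, let $(\Pi_{ij})$ be the matrix of $\Pi_V$. For each $i\in[N]$, start from the uniform vector $a_{i1}\in\Delta$, and for $b=1,\dots,n_0$ update coordinatewise by
\[
G_{ib}=N\,\Pi_{i\pi(b)}\nabla\ell(a_{ib},Y_b),\qquad a_{i,b+1}\propto a_{ib}\,e^{-\eta G_{ib}},\qquad \eta=\sqrt{\frac{\log|I|}{Jn_0}} .
\]
Let $\bar a_i$ be the average of $a_{i1},\dots,a_{in_0}$.
\item \emph{Selection.} Choose the candidate that minimizes $\sum_{b=n_0+1}^{2n_0}\ell(\bar a_{\pi(b)},Y_b)$, and return its $\bar a_{\pi(N)}$.
\end{enumerate}

\section{Theory}\label{sec:th}

\subsection{Upper Bounds under Hierarchical Composition Models}

We consider three ways to require that the scalar tasks be compositional.

\begin{assumption}[Distances]\label{aD}
$M(\cdot,y)\in\cH$ for every $y\in\cY$.
\end{assumption}
\begin{assumption}[Lipschitz summaries]\label{aL}
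The function $x\mapsto\int\varphi\,dP_x$ is in $\cH$ for every $1$-Lipschitz $\varphi:\cY\to[-1,1]$.
\end{assumption}
\begin{assumption}[Bounded summaries]\label{aS}
The function $x\mapsto\int\varphi\,dP_x$ is in $\cH$ for every measurable $\varphi:\cY\to[-1,1]$.
\end{assumption}

\begin{remark}
After enlarging $B$, each assumption implies the preceding one. None asks different summaries to share inner functions or a composition tree. Assumption~\ref{aD} is the structural hypothesis of \cite[Theorem~2]{MLP}. Assumption~\ref{aS} holds, for example, if $P_x=Q_{(h_1(x),\dots,h_K(x))}$, where the $h_j$ are compositional and $\theta\mapsto Q_\theta$ is $t$-smooth in total variation with $(t,K)\in\cP$. Compositional assumptions on conditional probabilities also appear in \cite{Ren}.
\end{remark}

\begin{theorem}\label{t1}
Let $\cY=\mathbb B$ and $\gamma<2$. Under Assumption~\ref{aD}, the Gaussian-anchor estimator satisfies
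\[
\cE(\widehat m)\le Cn^{-(1-\gamma/2)}\log^6n .
\]
\end{theorem}

For the next result, define
\[
\alpha=\frac{2-\gamma}{4}\quad\text{if }1\le\gamma<2,\qquad
\alpha=\frac1{2+2\gamma}\quad\text{if }\gamma<1 .
\]

\begin{theorem}\label{t2}
Let $\gamma<2$.
\begin{enumerate}
\item[(a)] Let $\cY$ be arbitrary, and let $(y_k)_{k\in I}$ be fixed anchors with covering radius $r_I$. Under Assumption~\ref{aS}, the shared-feature estimator satisfies
\[
\cE(\widehat m)\le2\diam(\cY)\,r_I+\tO\big((\log|I|/n)^{\alpha}\big).
\]
\item[(b)] Let $\cY=\Wq$. Under Assumption~\ref{aS}, it satisfies $\cE(\widehat m)=\tO(n^{-\alpha})$ for every $q$.
\item[(c)] Let $\cY=\Wq$. Under Assumption~\ref{aL}, the same estimator applied to resampled responses satisfies $\cE(\widehat m)=\tO(n^{-\alpha/(q+4)})$.
\end{enumerate}
\end{theorem}

\subsection{Lower Bounds and the Threshold}

Let $\cE_n^*=\inf_{\widehat m}\sup\cE(\widehat m)$, where the infimum is over all estimators, possibly randomized, and the supremum is over all laws satisfying the stated assumption. Put
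\[
t_0=\min_{(t,K)\in\cP}t,\qquad \gamma_0=\gamma/t_0^2 .
\]

\begin{theorem}\label{t3}
Suppose that $\cP$ contains a pair with $K\ge2$. There is a constant $C_0$, depending only on $\cP$, with the following property. For every $p$ there are $l$ and $B$ such that, for all large $n$,
\begin{enumerate}
\item[(a)] $\cE_n^*\ge n^{-(1-\gamma_0/2)_+-C_0/p}$ for $\cY=\mathbb B$ under Assumption~\ref{aD};
\item[(b)] $\cE_n^*\ge n^{-(2-\gamma_0)_+/4-C_0/p}$ for $\cY=\Wq$, $q\ge2$, under any one of Assumptions~\ref{aD}--\ref{aS}.
\end{enumerate}
Both bounds hold even when $X$ is known to be uniform.
\end{theorem}

Define the \emph{dimension-free exponent}
\[
e^*=\sup\{e\ge0:\ \cE_n^*=O(n^{-e})\text{ for every fixed }p,l,B\}.
\]
Thus $e^*=0$ means that no polynomial rate holds for all $p$, even with constants depending on $p$. If $t_0=1$, then $\gamma_0=\gamma\ge1$. Letting $p\to\infty$ in Theorem~\ref{t3} and comparing with Theorems~\ref{t1} and~\ref{t2} gives the main conclusion.

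\begin{corollary}\label{cor}
Suppose that $\cP$ contains a pair with $t=1$ and a pair with $K\ge2$. Then
\[
e^*=\begin{cases}
(1-\gamma/2)_+&\text{for }\mathbb B\text{ under Assumption~\ref{aD}},\\
(2-\gamma)_+/4&\text{for }\Wq,\ q\ge2,\text{ under Assumption~\ref{aS}}.
\end{cases}
\]
For $\Wq$, $q\ge2$, under Assumption~\ref{aL}, we have $e^*>0$ if and only if $\gamma<2$.
\end{corollary}

Every $\gamma\ge1$ occurs in Corollary~\ref{cor}. For $\cP=\{(1,1),(2,2)\}$, the scalar exponent is $2/3$, the functional exponent is $1/2$, and the Wasserstein exponent is $1/4$. For $\cP=\{(1,2)\}$, the scalar exponent is $1/2$ and the other two vanish. Smooth components do not remove the obstruction, since Theorem~\ref{t3} gives $e^*=0$ whenever $\gamma\ge2t_0^2$.

\begin{remark}[Univariate distributions]\label{r:uni}
The condition $q\ge2$ is necessary. For $q=1$, Assumption~\ref{aD} gives $\cE_n^*=\tO(n^{-2/(2+3\gamma)})$ for every $\gamma$. Passing from the distribution of one biomarker to the joint distribution of two can therefore bring back the curse of dimensionality in the predictors.
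\end{remark}

\begin{remark}[Distances alone]\label{r:dist}
Theorem~\ref{t2}(a) fails under Assumption~\ref{aD}. In the setting of Theorem~\ref{t3}, for any value of $\gamma$, there is a metric space of diameter $2$ with $O(n)$ points on which $\cE_n^*\ge n^{-C_0/p}$ under Assumption~\ref{aD}.
\end{remark}

Several ingredients of the proofs come from elsewhere. Regression on random projections of the response is used in multi-label learning \cite{HKLZ}. The exponent $2\gamma/(2-\gamma)$ behind our rates is the one that relates entropy to Gaussian small-ball probabilities in Kuelbs and Li \cite{KuLi}. The signed weights $N\Pi_{ij}$ are those of global Fr\'echet regression on features \cite{PM,DFNN}, and stochastic mirror descent for unconditional barycenters is analyzed by Dvinskikh \cite{Dv}. The averaging in Lemma~\ref{lem:tan} is Maurey's empirical method. The lower bound uses staircase encodings as in Kolmogorov's superposition theorem, hashing with stored keys \cite{FKS}, and the multimarginal form of the barycenter problem \cite{AC}. To our knowledge, the new steps are the construction of candidate feature spaces (Lemmas~\ref{lem:tan} and~\ref{lem:cont}), the large Euclidean balls inside $\cH$ (Lemma~\ref{lem:sup}), and the planar barycenter problem that detects parities.

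\section{Final Remarks}\label{sec:fin}

Compositional structure in the scalar summaries transfers to functional and distributional responses when the scalar squared-error rate is polynomially faster than $n^{-1/2}$. Otherwise it can fail to transfer, whatever the estimator.

The results have three limitations. The shared-feature estimator searches an exponentially long list, so it identifies the statistical limit but is not a practical algorithm. When $t_0>1$, the upper and lower exponents do not match. Finally, for $\Wq$ with $q\ge2$, the lower bound holds under the hypothesis of \cite{MLP}, but the upper bounds need Assumption~\ref{aL} or~\ref{aS}. We do not know whether Assumption~\ref{aD} suffices there when $\gamma<2$.

\appendix

\section{Hierarchical composition models}\label{app:class}

\begin{definition}[{following \cite{KL}}]
Write $t=j+s$ with $j$ an integer and $s\in(0,1]$. A function $g:\R^K\to\R$ is $(t,B)$-smooth if its partial derivatives of orders $0,\dots,j$ are bounded by $B$ and those of order $j$ are $s$-H\"older with constant $B$. The class $\cH(0,\cP,B)$ consists of the coordinate functions on $[0,1]^p$. The class $\cH(l,\cP,B)$ consists of all $g(f_1,\dots,f_K)$, where $g$ is $(t,B)$-smooth, $(t,K)\in\cP$, and each $f_i\in\cH(l-1,\cP,B)$.
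\end{definition}

There are finitely many composition trees, and all components are uniformly Lipschitz with bounded arguments. Fact (F1) therefore follows from the entropy bound $C\epsilon^{-K/t}$ for each component \cite{KT}. In \cite{MLP}, the level and the pairs may vary with $y$ within uniform bounds. Such a family lies in one of our classes with no larger $\gamma$: pad the levels with identity maps, and replace each $(t,K)$ by $(\max\{1,K/\gamma\},K)$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{t1}}

\emph{Step 1: singular values.}
Define $T:\mathbb H\to L^2(P_X)$ by $Tu=\langle m(\cdot),u\rangle$. This operator is Hilbert--Schmidt; let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. For $u\in\mathbb B$,
\begin{equation}\label{e:T}
4Tu=M(\cdot,-u)-M(\cdot,u)\in\cH-\cH .
\end{equation}
The set $T(\mathbb B)$ contains a $j$-dimensional ball of radius $\sigma_j$, which cannot be covered by fewer than $2^j$ balls of radius $\sigma_j/2$. Hence (F1) gives $\sigma_j\le Cj^{-1/\gamma}$. Choose an orthonormal basis $(e_j)$ of $\mathbb H$ that starts with $J$ leading right singular vectors, and let $\Pi_J$ project onto their span. Since $\gamma<2$,
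\begin{equation}\label{e:tail}
\E\|m(X)-\Pi_Jm(X)\|^2=\sum_{j>J}\sigma_j^2\le CJ^{1-2/\gamma}.
\end{equation}

\emph{Step 2: one scalar fit.}
Let $\xi=(\xi_j)$ be independent standard normal variables, independent of the data, and put $G(v)=\sum_j\xi_j\langle v,e_j\rangle$. For each $v$ the series converges almost surely and in $L^2$. Given the data, the vector $g$ in the span of the $Y_i$ with $\langle Y_i,g\rangle=G(Y_i)$ is standard Gaussian in that span. Let $\widehat f$ be the fit associated with $g$.

Given $\xi$, the pairs $(X_i,G(Y_i)^A)$ are i.i.d.; call their regression function $f_\xi$. We have $\E[G(Y)\mid\xi,X]=G(m(X))$. Given $Y$, the variable $G(Y)$ is centered normal with variance at most one. Jensen's inequality gives
\[
\E\{f_\xi(X)-G(m(X))\}^2\le\E(|\xi_1|-A)_+^2\le C/n .
\]
Next, $G(\Pi_Jm(\cdot))=Tu$ for $u=\sum_{j\le J}\xi_je_j$. The class $\cF_J$ is closed under scalar multiplication, so \eqref{e:T} and (F2) show that $Tu$ is within $C\|u\|J^{-1/\gamma}$ of $\cF_J$. Also $\E\|u\|^2=J$. Apply (F3) conditionally on $\xi$, average over $\xi$, and use \eqref{e:tail}:
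\begin{equation}\label{e:one}
\E\{\widehat f(X)-G(m(X))\}^2\le C\Big(\frac{J\log^6n}{n}+J^{1-2/\gamma}\Big)\le Cn^{-(1-\gamma/2)}\log^6n .
\end{equation}

\emph{Step 3: recombination.}
Put $\bar m(x)=\E_\xi[\widehat f(x)g]$. Given the data, $\E[\xi_j\mid g]=\langle g,e_j\rangle$, and therefore
\[
\E_\xi\big[\{\widehat f(x)-G(m(x))\}\xi_j\big]=\langle\bar m(x)-m(x),e_j\rangle .
\]
By Bessel's inequality, $\E\|\bar m(X)-m(X)\|^2$ is at most the left side of \eqref{e:one}. Replacing $\bar m$ by an average of $n^2$ independent draws adds a variance of at most $A^2n/n^2$. Projection onto $\mathbb B$ does not increase the error. \qed

\subsection{Auxiliary results}

The first lemma concerns an unknown subspace whose typical points are close to a known finite set. We recover much of the subspace from the Jacobian of a denoiser at a few random points.

\begin{lemma}\label{lem:tan}
There are absolute constants $\epsilon_0\in(0,1/8]$ and $C$ for which the following holds. Let $\cC$ be a nonempty subset of a finite-dimensional Euclidean space $E$, and let $H>0$ satisfy $\log|\cC|\le H$. Let $k\ge1$, $\theta>0$, and $\tau=\theta\sqrt k$. Call a $k$-dimensional subspace $W$ \emph{covered} if a standard Gaussian vector $g$ in $W$ satisfies
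\[
\E\dist^2(\theta g,\cC)\le4\epsilon_0^2\tau^2 .
\]
There is a random subspace $U$ with $\dim U\le CH$, whose law depends only on $(\cC,H,k,\theta)$, such that for every covered $W$
\[
k\le CH\qquad\text{and}\qquad\mathbb P\{\tr(\Pi_U\Pi_W)\ge k/2\}\ge\exp(-CH^2/k).
\]
\end{lemma}

\begin{proof}
Let $D:E\to\cC$ be a measurable nearest-point map. Fix a covered $W$ and write $w=\theta g$. A single point has mean squared distance at least $\tau^2$ from $w$, so $H\ge\log2$. Consequently, the maximum of $|\cC|$ squared centered Gaussian variables of variance at most one has mean at most $CH$.

\emph{Step 1: dimension.}
We have $\E\|D(w)\|^2\le4\tau^2$. Bound $\langle g,D(w)\rangle$ by $\|D(w)\|\max_{c\in\cC\setminus\{0\}}|\langle g,c\rangle|/\|c\|$. The Cauchy--Schwarz inequality gives
\[
\tau^2=\E\langle w,w-D(w)\rangle+\E\langle w,D(w)\rangle\le2\epsilon_0\tau^2+C\theta\tau\sqrt H .
\]
Thus $k\le CH$.

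\emph{Step 2: denoising.}
Put $\sigma^2=\epsilon_0^2\tau^2/H$. Let $\xi,\xi'$ be independent standard Gaussian vectors in $E$, independent of $g$, and let $\widehat w=D(w+\sigma\xi+\sigma\xi')$. By the definition of $D$,
\[
\|\widehat w-w\|^2\le\dist^2(w,\cC)+2\sigma\langle\xi+\xi',\widehat w-D(w)\rangle,\qquad
\|\widehat w-D(w)\|\le2\|\widehat w-w\| .
\]
The same maximal inequality, applied conditionally on $w$, and Young's inequality yield
\begin{equation}\label{e:den}
\E\|\widehat w-w\|^2\le C_1\epsilon_0^2\tau^2=C_1\sigma^2H ,
\end{equation}
where $C_1$ is absolute and does not depend on $\epsilon_0$. We fix $\epsilon_0$ so that $8C_1\epsilon_0^2\le1/16$.

\emph{Step 3: Jacobians.}
The smooth map $z\mapsto\E D(z+\sigma\xi')$ has the bounded Jacobian
\[
A(z)=\sigma^{-1}\E_{\xi'}[D(z+\sigma\xi')\xi'^{\top}].
\]
Let $z=w+\sigma\xi$. Then $\sigma A(z)=\E_{\xi'}[(\widehat w-w)\xi'^\top]$. Gaussian integration by parts in $g$ gives $\theta(\E A(z)-\mathrm{Id})\Pi_W=\E[(\widehat w-w)g^\top]$. Apply Bessel's inequality to the rows of these two matrices and use \eqref{e:den}:
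\[
\E\|A(z)\|_{\HS}^2\le C_1H,\qquad\|(\E A(z)-\mathrm{Id})\Pi_W\|_{\HS}^2\le C_1\epsilon_0^2k .
\]
Take $s=\lceil H/(\epsilon_0^2k)\rceil$ independent copies $z_1,\dots,z_s$ of $z$, and let $\widehat A=s^{-1}\sum_iA(z_i)$. Then $\E\|\widehat A\|_{\HS}^2\le C_1H$ and $\E\|(\widehat A-\mathrm{Id})\Pi_W\|_{\HS}^2\le2C_1\epsilon_0^2k$. By Markov's inequality, the event
\[
F=\big\{\|\widehat A\|_{\HS}^2\le4C_1H,\ \ \|(\widehat A-\mathrm{Id})\Pi_W\|_{\HS}^2\le k/16\big\}
\]
has probability at least $1/2$.

If $\|\widehat A\|_{\HS}^2\le4C_1H$, let $U$ be spanned by the left singular vectors of $\widehat A$ with singular value above $1/4$. Otherwise let $U=\{0\}$. Then $\dim U\le64C_1H$. On $F$,
\[
\|\Pi_U^\perp\Pi_W\|_{\HS}\le\|\Pi_U^\perp\widehat A\|_{\mathrm{op}}\sqrt k+\|(\widehat A-\mathrm{Id})\Pi_W\|_{\HS}\le\sqrt k/2 ,
\]
so $\tr(\Pi_U\Pi_W)\ge3k/4$.

\emph{Step 4: removing the dependence on $W$.}
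Let $Q$ be the uniform mixture of the laws $N(c,\sigma^2\mathrm{Id})$, $c\in\cC$. By convexity of relative entropy,
\[
\mathrm{KL}(\mathrm{Law}(z)\,\|\,Q)\le H+\frac{\E\dist^2(w,\cC)}{2\sigma^2}\le3H .
\]
Data processing gives $\frac12\log\{1/Q^{\otimes s}(F)\}\le3sH+\log2$. By Step~1, $s\le CH/k$. The lemma therefore holds for the subspace $U$ built from $z_1,\dots,z_s$ drawn independently from $Q$.
\end{proof}

Now fix $x_1,\dots,x_N$, with $N=n+1$, and identify each $h\in\cH$ with $(h(x_i))_{i\le N}$. Let $\lambda$ be a finite measure on some measurable space. Call a bounded measurable $\R^N$-valued function $v$ on that space \emph{compatible} if $\int\varphi v\,d\lambda\in\cH$ for all measurable $\varphi$ with $|\varphi|\le1$. For probability weights $\rho$ on $[N]$ and a subspace $V$ of $L^2(\rho)$, put
\[
\Lambda_\rho(V)=\int\|\Pi_V^\perp v\|_{L^2(\rho)}\,d\lambda .
\]
Let $\beta=1/\alpha-2$. Thus $\beta=2\gamma/(2-\gamma)$ if $\gamma\ge1$, and $\beta=2\gamma$ otherwise.

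\begin{lemma}\label{lem:cont}
Let $\gamma<2$. The following hold uniformly in the points and in $\rho$.
\begin{enumerate}
\item[(i)] Every compatible $v$ satisfies $\Lambda_\rho(\{0\})\le C\log^{3/2}N$.
\item[(ii)] For $\delta\in[1/N,1]$ there are $J=\tO(\delta^{-\beta})$, $J\ge1$, and a random subspace $V$ with $\dim V\le J$, whose law does not depend on $(v,\lambda)$, such that $\mathbb P\{\Lambda_\rho(V)\le\delta\}\ge e^{-J}$ for every compatible $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the Euclidean space $L^2(\rho)$.

\emph{Step 1: a covered subspace.}
Fix $V$ with $\Lambda=\Lambda_\rho(V)>0$. Put $u=\Pi_V^\perp v$ and
\[
\Sigma=\int_{u\ne0}\frac{u\otimes u}{\|u\|}\,d\lambda,\qquad\text{so that }\tr\Sigma=\Lambda .
\]
Eigenvalues below $\Lambda/(2N)$ contribute at most half of the trace. The others lie in at most $b=\log_2(2N)+2$ intervals $[\theta,2\theta)$ with $\theta$ an integer power of two. Hence there is an invariant subspace $W$, of some dimension $k$, on which all eigenvalues lie in one such interval and
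\begin{equation}\label{e:blk}
k\theta\ge\Lambda/(4b),\qquad\Lambda/(4N)\le\theta\le\Lambda .
\end{equation}

Let $g$ be standard Gaussian in $W$, and put $\tau=\theta\sqrt k$. Define $\varphi=\langle u/\|u\|,\theta(\Sigma|_W)^{-1}g\rangle$, with $\varphi=0$ where $u=0$. Then $\int\varphi u\,d\lambda=\theta g$, and each value of $\varphi$ is centered Gaussian with variance at most one. Take $a=C\sqrt{\log N}$ with $C$ large, and recall that $\varphi^a$ is $\varphi$ clipped at $a$. By Minkowski's inequality,
\[
\Big(\E\Big\|\int(\varphi-\varphi^a)u\,d\lambda\Big\|^2\Big)^{1/2}\le\frac{\epsilon_0\Lambda}{4N}\le\epsilon_0\tau .
\]
Compatibility gives $\int\varphi^au\,d\lambda\in a\Pi_V^\perp\cH$. By (F1), this set has an $\epsilon_0\tau$-net $\cC$, chosen independently of $v$, with $\log|\cC|\le H:=C(a/\tau)^\gamma$. So $W$ is covered in the sense of Lemma~\ref{lem:tan}.

That lemma gives $1\le k\le CH$, and in particular $\tau\le Ca$. Therefore
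\begin{equation}\label{e:len}
\Lambda\le4b\,\tau\sqrt k\le Cb\,a^{\gamma/2}\tau^{1-\gamma/2}\le Cba .
\end{equation}
Taking $V=\{0\}$ proves (i).

\emph{Step 2: the cost of one improvement.}
Suppose $\Lambda>\delta$. By \eqref{e:len}, $(\tau^2k)^{-1}=\tO(\delta^{-2})$ and $\tau^{-1}=\tO(\delta^{-2/(2-\gamma)})$. Moreover,
\[
\frac{\tau^{-2\gamma}}{k}=\frac{\tau^{-2(\gamma-1)}}{\tau^2k},\qquad\text{and for }\gamma<1,\qquad
\frac{\tau^{-2\gamma}}{k}\le(\tau^2k)^{-\gamma}.
\]
Use the first relation when $\gamma\ge1$ and the second otherwise. In both cases $H^2/k=\tO(\delta^{-\beta})$. Also $H\le CH^2/k$. Thus there is a deterministic $J_0=\tO(\delta^{-\beta})$ such that the subspace $U$ of Lemma~\ref{lem:tan} has dimension at most $J_0$ and satisfies $\tr(\Pi_U\Pi_W)\ge k/2$ with probability at least $e^{-J_0}$.

We have $\|\Pi_{V+U}^\perp v\|\le\|\Pi_U^\perp u\|\le\|u\|-\|\Pi_Uu\|^2/(2\|u\|)$ where $u\ne0$, and $\Sigma\succeq\theta\Pi_W$. On the event just described, \eqref{e:blk} gives
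\begin{equation}\label{e:prog}
\Lambda_\rho(V+U)\le\Lambda-\tfrac12\tr(\Pi_U\Sigma)\le\Lambda-\frac{k\theta}4\le\Big(1-\frac1{16b}\Big)\Lambda .
\end{equation}

\emph{Step 3: iteration.}
Start from $V=\{0\}$. In each round, guess uniformly an integer $k\in[N]$ and a power of two $\theta\in[\delta/(4N),Cba]$. Form $\cC$ and $H$ as in Step~1, draw $U$, and replace $V$ by $V+U$ if $\dim U\le J_0$. This procedure does not use $(v,\lambda)$, and it never increases $\Lambda_\rho(V)$. While $\Lambda_\rho(V)>\delta$, each round achieves \eqref{e:prog} with conditional probability at least $e^{-J_0}/(CN^2)$. By (i), $\lceil C\log^2N\rceil$ successful rounds suffice. Run that many rounds. Then (ii) holds with $J=C(J_0+\log N)\log^2N$.
\end{proof}

\begin{proposition}\label{prop}
Let $\gamma<2$, and let $\ell$ be a convex loss as in Section~\ref{sec:est}. Suppose that, for some $\kappa\ge1$, the function $x\mapsto\kappa^{-1}\int\varphi\,dP_x$ is in $\cH$ for every measurable $\varphi$ with $|\varphi|\le1$. Run the shared-feature estimator with $\delta=\min\{1,(\log|I|/n)^\alpha\}$, using $V$ and $J$ from Lemma~\ref{lem:cont}(ii) with uniform weights. Its expected excess $\ell$-risk over the pointwise optimum in $\Delta$ is $\tO(\kappa\delta)$.
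\end{proposition}

\begin{proof}
We may assume $\delta<1$. Then $\delta\ge1/N$ and $\sqrt{J\log|I|/n}=\tO(\delta)$.

Let $X_N$ be the fresh predictor, and condition on $x_1,\dots,x_N$. The permutation $\pi$ is still uniform, and given $\pi$ the responses are independent with $Y_b\sim P_{x_{\pi(b)}}$. Put $\lambda=\sum_jP_{x_j}$ and $p_j=dP_{x_j}/d\lambda$. Then $v=\kappa^{-1}(p_j)_{j\le N}$ is compatible. With probability at least $1-e^{-N}$, some candidate $V$ has $\Lambda_{\mathrm{unif}}(V)\le\delta$. Condition also on the candidates, which are independent of $\pi$ and the responses, and fix such a $V$. Write $L_i(a)=\int\ell(a,y)P_{x_i}(dy)$.

\emph{Step 1: bias.}
Let $R_b=\{\pi(b),\dots,\pi(N)\}$. Given the first $b-1$ indices and responses, the mean of $G_{ib}$ is $\int\nabla\ell(a_{ib},y)Q_{ib}(dy)$, where
\[
Q_{ib}=\frac N{|R_b|}\sum_{j\in R_b}\Pi_{ij}P_{x_j}.
\]
Put $Q_i=\sum_j\Pi_{ij}P_{x_j}$. By the Cauchy--Schwarz inequality,
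\[
\frac1N\sum_i\|Q_i-P_{x_i}\|_1\le\kappa\Lambda_{\mathrm{unif}}(V)\le\kappa\delta .
\]
For $b\le n_0$, the set $R_b$ is a uniform random subset of fixed size at least $N/2$. The density of $Q_{ib}$ at a point therefore has mean $\sum_j\Pi_{ij}p_j$ and variance at most $2\sum_j\Pi_{ij}^2p_j^2$. Jensen's inequality and the identity $\sum_i\Pi_{ij}^2=\Pi_{jj}$ give
\[
\frac1N\sum_i\E\|Q_{ib}-Q_i\|_1\le\int\Big(\frac2N\sum_j\Pi_{jj}p_j^2\Big)^{1/2}d\lambda
=\kappa\sqrt{\frac{2\dim V}N}\,\Lambda_\rho(\{0\}),
\]
where $\rho_j=\Pi_{jj}/\dim V$. (If $V=\{0\}$, the left side is zero.) By Lemma~\ref{lem:cont}(i),
\begin{equation}\label{e:bias}
\frac1N\sum_i\E\|Q_{ib}-P_{x_i}\|_1=\tO(\kappa\delta).
\end{equation}

\emph{Step 2: mirror descent.}
For arbitrary vectors $G_{ib}$ and every $a\in\Delta$, the standard exponential-weights inequality states that
\[
\sum_{b\le n_0}\langle G_{ib},a_{ib}-a\rangle\le\frac{\log|I|}\eta+\frac\eta2\sum_{b\le n_0}\|G_{ib}\|_\infty^2 .
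\]
Since $\pi(b)$ is uniform, $\E\|G_{ib}\|_\infty^2\le N\Pi_{ii}$, and the average of this bound over $i$ is at most $J$. Convexity of $\ell$ and $\|a_{ib}-a\|_1\le2$ give
\[
\E L_i(a_{ib})-L_i(a)\le\E\langle G_{ib},a_{ib}-a\rangle+2\E\|Q_{ib}-P_{x_i}\|_1 .
\]
Average over $b$ and $i$, and use \eqref{e:bias}:
\begin{equation}\label{e:md}
\frac1N\sum_i\Big\{\E L_i(\bar a_i)-\inf_\Delta L_i\Big\}\le\frac32\sqrt{\frac{J\log|I|}{n_0}}+\tO(\kappa\delta)=\tO(\kappa\delta).
\end{equation}

\emph{Step 3: selection.}
Condition further on the first $n_0$ indices and responses, and write $R=R_{n_0+1}$. For each candidate, let $\bar L$ be the average of $L_i(\bar a_i)$ over $i\in R$. Let $\widetilde L$ be the same average over $R_{2n_0+1}$, and let $\widehat L$ be the average validation loss. Apply Hoeffding's inequalities \cite{Ho} for sampling without replacement and, given $\pi$, for the independent responses. They give
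\[
\E\max|\widehat L-\bar L|+\E\max|\widetilde L-\bar L|\le C\sqrt{(J+\log N)/n}=\tO(\delta),
\]
where the maxima are over the candidates. Given the first $2n_0$ indices and responses, $\pi(N)$ is uniform on $R_{2n_0+1}$. The expected test loss is thus the mean of $\widetilde L$ at the selected candidate. This exceeds the mean of $\bar L$ at $V$ by at most $\tO(\delta)$. Now subtract $\E\inf_\Delta L_{\pi(N)}=\E\,|R|^{-1}\sum_{i\in R}\inf_\Delta L_i$. Excess losses are nonnegative and $|R|\ge N/2$, so the result is at most twice \eqref{e:md}, plus $\tO(\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}

For (a), apply Proposition~\ref{prop} to the linear loss with $\kappa=1$, and use $|M(x,y)-M(x,y')|\le2\diam(\cY)d(y,y')$.

For (b), Kantorovich duality gives
\[
\ell(a,y)=\max_{\psi\in\R^I}\Big\{\langle\psi,a\rangle+\int\min_{k\in I}\big(\|k-z\|^2/q-\psi_k\big)\,y(dz)\Big\}.
\]
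So $\ell$ is convex in $a$, and every maximizer is a subgradient. The cost takes values in $[0,1]$, so after a $c$-transform and a shift the maximizer can be taken in $[0,1]^I$. It can be chosen measurably, since the objective is jointly continuous. Proposition~\ref{prop} now applies with $\kappa=1$ and $\log|I|=q\log(n+1)$. Gluing couplings shows that
\begin{equation}\label{e:w1}
|W_2^2(\mu,y)-W_2^2(\mu',y)|\le2\sqrt q\,W_1(\mu,\mu').
\end{equation}
Restricting predictions to the grid therefore costs at most $C/n$.

For (c), let $1/\epsilon$ be an integer. Draw $s=\epsilon^{-q-2}$ independent points from $Y$. Round each coordinate at random, independently and without bias, to an adjacent multiple of $\epsilon$. Let $Z$ be the empirical measure of the rounded points. Then
\[
\E[W_1(Z,Y)\mid Y]\le C\big(\epsilon+\sqrt{\epsilon^{-q}/s}\big)\le C\epsilon .
\]
The rounding kernel is $(C/\epsilon)$-Lipschitz in total variation. Hence, for $|\varphi|\le1$, the map $y\mapsto\E[\varphi(Z)\mid Y=y]$ is $(Cs/\epsilon)$-Lipschitz for $W_1$, and so for $W_2$. By Assumption~\ref{aL}, Proposition~\ref{prop} applies to $(X,Z)$ with $\kappa=C\epsilon^{-q-3}$. By \eqref{e:w1}, the excess risk for $Y$ is at most $C\epsilon+\tO(\epsilon^{-q-3}n^{-\alpha})$. Take $1/\epsilon=\lceil n^{\alpha/(q+4)}\rceil$. \qed

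\subsection{Proof of Theorem~\ref{t3}}

Let $r$ be the largest odd integer not exceeding $p$, and let $L\ge2$ be an integer. Dividing each of the first $r$ coordinates into $L$ equal intervals gives cells indexed by $c\in[L]^r$. Write $c(x)$ for the cell of $x$. Call $x$ \emph{inner} if each $Lx_j$, $j\le r$, is at distance more than $1/8$ from $\mathbb Z$. Call it a \emph{core} point if these distances are at least $1/4$. Core points have total volume $2^{-r}$.

Fix a smooth $1$-periodic $\psi:\R\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and $0$ on $[1/4,3/4]$. Fix a smooth $\Theta:\R\to[0,1]$, supported in $(-1,1)$, with $\Theta(0)=1$. The window
\[
\Psi(x)=\Theta\Big(\sum_{j\le r}\psi(Lx_j)\Big)
\]
equals one at core points and vanishes at points that are not inner.

\begin{lemma}\label{lem:sup}
There are $C_1\ge1$, depending only on $\cP$, and $l,B$, depending only on $(\cP,p)$, such that the following holds. If the $j$th largest of the numbers $|a_c|$ is at most $L^{-C_1}j^{-1/\gamma_0}$ for every $j$, then $x\mapsto\Psi(x)a_{c(x)}$ belongs to $\cH(l,\cP,B)$.
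\end{lemma}

\begin{proof}
\emph{Step 1: allowed operations.}
Call a function \emph{admissible} if it lies in $\cH(l,\cP,B)$ with $l,B$ bounded in terms of $(\cP,p)$. Let $(t,K)\in\cP$ attain $\gamma$, and let $0<\epsilon\le1$. We use the following operations a number of times that is bounded in terms of $(\cP,p)$.
\begin{itemize}
\item \emph{Arithmetic.} Sums, products, and bounded multiples of admissible functions are admissible. Indeed, $\cP$ allows two arguments, these operations can be cut off smoothly outside a bounded set, and levels can be padded with identity maps.
\item \emph{Rescaling.} If $f$ is admissible and $F$ is a fixed smooth function that is bounded together with its derivatives, then $\epsilon^{t_0}F(f/\epsilon)$ is admissible.
\item \emph{Staircases.} For any $F:[L]\to[-1,1]$, some admissible function of $x_j$ equals $L^{-t_0}F(c_j)$ at inner points.
\item \emph{Tables.} Suppose $f=(f_1,\dots,f_K)$ has admissible entries and takes values in $\epsilon\mathbb Z^K$ at inner points. For any $F:\mathbb Z^K\to[-1,1]$, some admissible function equals $\epsilon^tF(f/\epsilon)$ at inner points.
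\end{itemize}
The last two use sums of disjoint smooth bumps, of width $1/L$ and height at most $L^{-t_0}$, or of width $\epsilon$ and height at most $\epsilon^t$. Two rounds of rescaling show that $L^{-t_0^2}\Psi$ is admissible.

\emph{Step 2: hashing.}
Let $S\subset[L]^r$ have at most $k$ elements, and put $R=\lceil(kL)^{1/K}\rceil$. Consider $h(c)=\sum_{j\le r}h_j(c_j)$, where the values $h_j(i)$ are independent and uniform on $[R]^K$. Two distinct cells have the same hash with probability at most $R^{-K}$. A given element of $S$ therefore collides with some other element with probability at most $1/L$. For $r+1$ independent hashes, the probability that some element collides under all of them is at most $L^rL^{-r-1}<1$. So $S$ splits into $r+1$ parts, on each of which some such $h$ is injective.

\emph{Step 3: lookup and verification.}
Fix one part $S'$ with its hash $h$, and numbers $|a_c|\le1$ for $c\in S'$. For any cell $c$, let $c^*$ be the element of $S'$ with $h(c^*)=h(c)$, and let $a^*=a_{c^*}$. If there is no such element, put $c^*=0$ and $a^*=0$. Set $\epsilon=L^{-t_0}/R$ and $\rho=\epsilon^t/L$.

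At inner points of cell $c$, staircases produce $\epsilon h(c)$ and $\rho c_j$. Tables then produce $\rho a^*$ and $\rho c_j^*$. Rescaling and arithmetic produce
\[
\rho^{t_0}\Big\{a^*+3\sum_{j\le r}\big(1-\Theta(c_j^*-c_j)\big)\Big\}.
\]
The expression in braces equals $a_c$ if $c\in S'$ and is at least $2$ otherwise. Rescale once more, at scale $\rho^{t_0}$, with a function that is the identity on $[-1,1]$ and vanishes outside $(-2,2)$. Multiply by $L^{-t_0^2}\Psi$, which removes the values at points that are not inner, and sum over the parts. This shows that
\[
(\rho/L)^{t_0^2}\,\Psi(x)\,a_{c(x)}\mathbf 1\{c(x)\in S\}
\]
is admissible. Since $R\le L^2k^{1/K}$, the prefactor is at least $L^{-C'}k^{-1/\gamma_0}$, with $C'\ge1$ depending only on $\cP$.

\emph{Step 4: all magnitudes.}
For $(a_c)$ as in the lemma, rank the cells by decreasing $|a_c|$. For $i=1,\dots,r+1$, the cells with rank in $[L^{i-1},L^i)$ number at most $k=L^i$, and their coefficients are at most $L^{-C_1+1/\gamma_0}k^{-1/\gamma_0}$ in absolute value. Take $C_1=C'+1/\gamma_0$, apply Step~3 to each group, and add.
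\end{proof}

\paragraph{Reduction to testing.}
Put
\[
s=(1/\gamma_0-1/2)_+,\qquad L=\lceil n^{1/(r(1+2s))}\rceil,\qquad\eta=L^{-C_1-rs}.
\]
The $j$th largest entry of a unit vector is at most $j^{-1/2}$ in absolute value. Lemma~\ref{lem:sup} therefore gives
\begin{equation}\label{e:ball}
x\mapsto\eta\Psi(x)a_{c(x)}\ \text{ is admissible whenever }\ \sum_ca_c^2\le1 .
\end{equation}
Since $s/(1+2s)=(2-\gamma_0)_+/4$, we also have
\begin{equation}\label{e:eta}
\eta\ge C^{-1}n^{-(2-\gamma_0)_+/4-C_1/r},\qquad L\le2n^{1/r}.
\end{equation}

Let $X$ be uniform. For signs $b=(b_c)$, we use conditional laws of the form
\begin{equation}\label{e:fam}
dP_x^b=\{1+b_c\,\eta\Psi(x)\chi_c\}\,dP_x^0,\qquad c=c(x),
\end{equation}
where $|\chi_c|\le1$ and $\int\chi_c\,dP_x^0=0$. Flipping one sign changes the law of the sample by relative entropy at most $8n\eta^2L^{-r}\le8L^{-2}$. For large $n$, the two laws then have overlap at least $1/2$. Suppose that, at every core point and for every prediction, the conditional excess risks for $b_c=1$ and $b_c=-1$ sum to at least $\Gamma$. Averaging over $b$ and pairing sign vectors cell by cell, as in Assouad's lemma, gives
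\begin{equation}\label{e:ass}
\max_b\cE(\widehat m)\ge2^{-r-2}\,\Gamma\qquad\text{for every estimator }\widehat m .
\end{equation}

\paragraph{Proof of (a).}
Take orthonormal vectors $(e_c)$. Let $P_x^0$ be uniform on $\{\pm e_{c(x)}\}$, and let $\chi_c(y)=\langle y,e_c\rangle$. Then
\begin{equation}\label{e:MH}
M(x,y)=1+\|y\|^2-2\eta\Psi(x)\,b_c\langle y,e_c\rangle,\qquad c=c(x).
\end{equation}
Assumption~\ref{aD} holds by \eqref{e:ball}. At core points the conditional mean is $b_c\eta e_c$, so we may take $\Gamma=2\eta^2$. The claim follows from \eqref{e:eta}, \eqref{e:ass}, and $r\ge p/2$. Constant factors are absorbed, for large $n$, by increasing $C_0$.

\paragraph{Proof of (b).}
We construct measures in the planar disk of radius $3$. A similarity of ratio $1/6$ places the disk in $[0,1]^q$ and divides squared distances by $36$.

\emph{Step 1: the responses.}
Put $N=2rL$ and $\vartheta=2\pi/N$. For $i\in\mathbb Z_N$, let $u_i$ and $v_i$ be the unit vectors at angles $i\vartheta$ and $(i+\frac12)\vartheta$. Define the following measures, each uniform on $N$ points indexed by $i$:
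\begin{itemize}
\item $\nu_0$, on the points $u_i$, and $\nu_*$, on the points $v_i$;
\item $\nu_a$ for $a\in[rL]$, on the points $(1+\mathbf 1\{i=2a\})u_i$;
\item $\nu^\omega$ for $\omega\in\{\pm1\}^{rL}$, on the points $\varrho_iv_i$, where $\varrho_{2a}=2+\omega_a$ and $\varrho_{2a-1}=2-\omega_a$.
\end{itemize}
Associate with the cell $c$ the set $S_c=\{(j-1)L+c_j:j\le r\}$. Let $\chi_c(\nu^\omega)=\prod_{a\in S_c}\omega_a$, and let $\chi_c$ vanish on all other measures.

Put $\lambda=N^{-t_0-4}$ and $\lambda'=\lambda N^{-2}$. Fix a smooth $\zeta:\R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/8,7/8]$. The law $P_x^0$ gives mass $\lambda\zeta(Lx_j-i+1)$ to $\nu_{(j-1)L+i}$ for $j\le r$ and $i\in[L]$. It gives mass $\lambda'$ to $\nu_*$, mass $\lambda'2^{-rL}$ to each $\nu^\omega$, and the rest to $\nu_0$.

For $|\varphi|\le1$, the function $\int\varphi\,dP_x^0$ is a constant plus a sum of $r$ univariate functions of bounded $t_0$-H\"older norm. The perturbation in \eqref{e:fam} adds
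\[
\eta\Psi(x)\,b_c\lambda'\,\E_\omega[\varphi(\nu^\omega)\chi_c(\nu^\omega)],
\]
where $\omega$ is uniform. Distinct parities are orthonormal, so this term is admissible by Bessel's inequality and \eqref{e:ball}. Thus Assumption~\ref{aS} holds, and hence so do the other two.

\emph{Step 2: multimarginal form.}
For a finitely supported law $P=\sum_kw_k\delta_{\mu_k}$, let $\mathcal V(P)$ be the maximum of $\E\|\sum_kw_kZ_k\|^2$ over all couplings with $Z_k\sim\mu_k$. By gluing (see \cite{AC}),
\[
\min_\mu\sum_kw_kW_2^2(\mu,\mu_k)=\sum_kw_k\E\|Z_k\|^2-\mathcal V(P),
\]
and the minimum is attained by a measure on the convex hull of the supports. Fix a core point of the cell $c$, and write $P^0$ and $P^\pm$ for the baseline law and the laws with $b_c=\pm1$. Since $P^++P^-=2P^0$, the two excess risks of any prediction sum to at least
\begin{equation}\label{e:gap}
\mathcal V(P^+)+\mathcal V(P^-)-2\mathcal V(P^0).
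\end{equation}

\emph{Step 3: a replacement principle.}
Take an optimal coupling for $P^0$. The variable with law $\nu_0$ is $u_{\mathsf i}$, with $\mathsf i$ uniform on $\mathbb Z_N$. Let $z^k_i$ be the atoms of $\mu_k$. By Birkhoff's theorem, after enlarging the probability space we can write $Z_k=z^k_{\pi_k(\mathsf i)}$, where each random permutation $\pi_k$ is, individually, independent of $\mathsf i$.

Suppose that the weighted sum of some of the $Z_k$ is a deterministic function $f_{\mathsf i}$ of $\mathsf i$, and that the remaining weights total $w$. For a remaining index $k$, put $\Phi(\pi)=N^{-1}\sum_i\langle f_i,z^k_{\pi(i)}\rangle$. Then
\begin{equation}\label{e:rep}
\Phi(\pi_k)\ge\max_\pi\Phi(\pi)-18w\qquad\text{almost surely}.
\end{equation}
To see this, let $F$ be the event that the inequality fails, and replace $\pi_k$ on $F$ by a maximizer of $\Phi$. The law of $Z_k$ is unchanged. All atoms have norm at most $3$, so the objective increases by at least $2w_k\E[\mathbf 1_F\{\max\Phi-\Phi(\pi_k)-18w\}]$. Optimality forces $\mathbb P(F)=0$.

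\emph{Step 4: two optimal couplings.}
First apply \eqref{e:rep} with only $\nu_0$ fixed, so that $w\le N^{-4}$. Matching any atom to a $u_i$ that is not nearest to it in angle lowers $\Phi$ from its maximum by at least a constant times $N^{-3}$. For large $N$, each $\nu_a$ with $a\in S_c$ therefore uses the identity. The measures $\nu_*$ and $\nu^\omega$ use only $\pi^+(i)=i$ or $\pi^-(i)=i-1$, the two perfect matchings of a cycle of length $2N$.

Next fix $\nu_0$ and these $\nu_a$. Now $f_i=(1-2\lambda'+\lambda\mathbf 1\{i\in2S_c\})u_i$ and $w=2\lambda'$. For $\nu^\omega$,
\[
\Phi(\pi^+)-\Phi(\pi^-)=\frac{2\lambda\cos(\vartheta/2)}N\sum_{a\in S_c}\omega_a .
\]
The sum is nonzero because $r$ is odd; call its sign $\maj(\omega)$. For large $N$ the difference exceeds $36\lambda'$ in absolute value. So $\nu^\omega$ uses the permutation $\pi^{\maj(\omega)}$. Let $z_i^\omega$ be its atom matched to $u_i$.

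Only $\nu_*$ remains. Equip $(\R^2)^N$ with the inner product $\langle f,f'\rangle_N=N^{-1}\sum_i\langle f_i,f_i'\rangle$, and put $e_i=v_i-v_{i-1}$. We have $\langle u_i,e_i\rangle=0$. Since the $\varrho_i$ average to $2$,
\begin{equation}\label{e:maj}
\langle z^\omega,e\rangle_N=2(1-\cos\vartheta)\maj(\omega).
\end{equation}
This has mean zero over $\omega$. The objective therefore has the same value whether $\nu_*$ uses $\pi^+$, $\pi^-$, or a random choice between them. Both deterministic couplings are optimal. Let $y^\pm\in(\R^2)^N$ list the corresponding values of $\sum_kw_kZ_k$. Then $\|y^\pm\|_N^2=\mathcal V(P^0)$ and $y^+-y^-=\lambda'e$.

\emph{Step 5: the parity breaks the tie.}
With the weights of the law indexed by $b_c$, the same two couplings give the vectors $y^\pm+b_c\eta D$, where $D=\lambda'\E_\omega[\chi_c(\nu^\omega)z^\omega]$. Use one coupling for $P^+$ and the other for $P^-$, in the better order. By \eqref{e:maj}, the quantity \eqref{e:gap} is at least
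\[
2\eta\,|\langle y^+-y^-,D\rangle_N|=4\eta\lambda'^2(1-\cos\vartheta)\,\Big|\E_\omega\Big[\maj(\omega)\prod_{a\in S_c}\omega_a\Big]\Big| .
\]
In the last expectation, average first over one sign. Only ties among the other $r-1$ signs contribute, and their product is the same for every tie. The absolute value of the expectation is thus $2^{1-r}\binom{r-1}{(r-1)/2}>0$. We may take $\Gamma=C^{-1}\eta L^{-2t_0-14}$, and \eqref{e:eta} and \eqref{e:ass} complete the proof. \qed

\subsection{Proofs of Remarks~\ref{r:uni} and~\ref{r:dist}}

For Remark~\ref{r:uni}, identify distributions isometrically with their quantile functions in $L^2[0,1]$, and put $\mu_v=v\delta_0+(1-v)\delta_1$. The average of the quantile function of $Y$ over $((j-1)/k,j/k]$ lies in $[0,1]$. Its regression function is
\[
\tfrac12+\tfrac k2\{M(\cdot,\mu_{j/k})-M(\cdot,\mu_{(j-1)/k})\}.
\]
By (F2) and (F3), this can be estimated with mean squared error $\tO(k^2J^{-2/\gamma}+J/n)$. A monotone function with values in $[0,1]$ differs from its binwise averages by at most $1/k$ in squared $L^2$ norm. Project the fitted step function onto the closed convex set of quantile functions, and take $k\asymp n^{2/(2+3\gamma)}$ and $J\asymp n/k$.

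For Remark~\ref{r:dist}, use the construction of Theorem~\ref{t3}(a) with $\cY=\{\pm e_c\}$, $L=\lceil n^{1/r}\rceil$, and $\eta=L^{-C_1}$. For $y\in\cY$, only one coefficient in \eqref{e:MH} is nonzero. Lemma~\ref{lem:sup} thus gives Assumption~\ref{aD} for any $\gamma$, and \eqref{e:ass} holds with $\Gamma=4\eta$. \qed

\begin{thebibliography}{99}
\bibitem{AC} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem{BHLM} P.~Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{BK} B.~Bauer and M.~Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Ann. Statist.} 47, 2019.
\bibitem{Cui} M.~Cui, Y.~Zhou, S.~I.~Iao, and H.-G.~M\"uller. Deep single-index Fr\'echet regression. arXiv:2606.06957, 2026.
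\bibitem{Dv} D.~Dvinskikh. Stochastic approximation versus sample average approximation for Wasserstein barycenters. arXiv:2001.07697, 2020.
\bibitem{FKS} M.~Fredman, J.~Koml\'os, and E.~Szemer\'edi. Storing a sparse table with $O(1)$ worst case access time. \emph{J. ACM} 31, 1984.
\bibitem{GKKW} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{Ho} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{HKLZ} D.~Hsu, S.~Kakade, J.~Langford, and T.~Zhang. Multi-label prediction via compressed sensing. \emph{NeurIPS}, 2009.
\bibitem{IZM} S.~I.~Iao, Y.~Zhou, and H.-G.~M\"uller. Deep Fr\'echet regression. \emph{J. Amer. Statist. Assoc.}, 2025.
\bibitem{DFNN} K.~Kim, Y.~Chen, and P.~Dubey. DFNN: A deep Fr\'echet neural network framework for learning metric-space-valued responses. arXiv:2510.17072, 2025.
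\bibitem{KL} M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49, 2021.
\bibitem{KT} A.~Kolmogorov and V.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{KuLi} J.~Kuelbs and W.~V.~Li. Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.} 116, 1993.
\bibitem{MC} M.~Matabuena and M.~C\'amara. Random-effects algorithm for random objects in metric spaces. arXiv:2605.02693, 2026.
\bibitem{MLP} M.~Matabuena, X.~Luo, and O.~H.~Madrid Padilla. Deep learning for random objects in metric spaces: beyond manifold assumptions. arXiv:2610.31328, 2026.
\bibitem{PG} J.~Park and I.~Gaynanova. Fr\'echet regression of multivariate distributions with nonparanormal transport. arXiv:2603.07014, 2026.
\bibitem{PM} A.~Petersen and H.-G.~M\"uller. Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 2019.
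\bibitem{Ren} J.~Ren, C.~M.~Madrid Padilla, and O.~H.~Madrid Padilla. Distributional regression for arbitrary response variables using ReLU neural networks. arXiv:2610.16142, 2026.
\bibitem{SH} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 2020.
\bibitem{E2M} Y.~Zhou, S.~I.~Iao, and H.-G.~M\"uller. End-to-end deep learning for predicting metric space-valued outputs. 2026.
\end{thebibliography}

\end{document}
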